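# A SHORT PROOF OF THE COMPLEXITY DICHOTOMY FOR DECIDING CLUSTER IN-BETWEENNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies between clusters when its features can be assembled from a few of their members. Anonymous (2026) cast this as the covering problem `Inbetween-Decision` and classified all 32 ways of bounding alphabet size σ, dimensionality δ, number of clusters ν, cluster size ξ and target size τ. Bounding $\{\sigma,\delta\}$, $\{\nu,\xi\}$ or $\{\delta,\tau\}$ gives polynomial time, and every regime containing none of these pairs is NP-complete. Their proof takes four reductions and three algorithms. We prove the same theorem, with the same constants, by one reduction and one exhaustive search. The only outside fact used is the NP-hardness of satisfiability. A single recurrence then recovers all the accompanying fixed-parameter results.

## 1 INTRODUCTION

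**Objects between clusters.** Besides inliers and outliers, a data set may contain objects that share traits with several groups. Kazempour et al. (2024) call them *in-between instances*. For symbolic data, Anonymous (2026) ask whether one can choose members of the clusters, within a budget for each cluster, so that every symbol of a target appears at the same position in some chosen member. Their main result (Theorem 16) determines which parameter bounds make this question easy.

**From vectors to requirements.** A target matters only through its *requirements*, the pairs of a position and a symbol demanded there. A cluster member matters only through the requirements it supplies. This observation serves both sides of the dichotomy. Giving each requirement its own binary coordinate carries hardness from small dimension over to a small alphabet and target. Keeping one supplier per requirement makes solutions small in the tractable regimes.

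**Contributions.**

- We obtain all hard regimes from one family of triples. Its correctness proof is a single chain of equivalences, valid both for many small clusters and for one large cluster.
- We obtain all tractable regimes from one fact: a yes-instance has a solution with at most $\min\{\sigma\delta,\nu\xi,\delta\tau\}$ vectors. The dichotomy therefore needs no dynamic programming.
- We give one algorithm that is fixed-parameter linear for all three tractable pairs.

**Scope.** The problem and its classification are due to Anonymous (2026). Our contribution is the simpler proof, which assumes none of their results.

**Example 1 (Requirements of a DNA instance).** *Let $A_1=\{AAC,AGT\}$ and $A_2=\{CGC,TAT\}$, with target $TGC$. The requirements are $(1,T),(2,G),(3,C)$. Recording which of them each sequence supplies turns the clusters into $\{001,010\}$ and $\{011,100\}$, and the target into $111$. In either notation, budgets $(1,1)$ are insufficient and budgets $(2,1)$ suffice.*

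## 2 RELATED WORK

**The Original Proof.** The only earlier proof we know is that of Anonymous (2026). It verifies a reduction for each of the four maximal hard regimes and an algorithm for each of the three minimal tractable ones (Table 1).

**Cyclic Consistency.** The cyclic shift in our triples comes from their Propositions 8 and 10. The device is classical. It appears as the truth-setting ring for three-dimensional matching (Garey & Johnson, 1979), and our reading of it as a cycle of implications follows Tovey (1984). We change the target so that no dummy vector or separate clause targets are needed, and we show that this one construction settles all four regimes. One could instead start from bounded-occurrence three-dimensional matching, but that would move the ring into a citation. We start from satisfiability, as the original does.

**Covering with Group Budgets.** The problem is a set cover problem with group budgets, as Anonymous (2026) note. Such budgets were studied by Chekuri & Kumar (2004). Passing to incidence vectors and keeping one set per element are both folklore for set cover. The recurrence behind Proposition 6 adapts the standard dynamic program over subsets of the universe (Fomin et al., 2004; Cygan et al., 2015), whose states two of the original algorithms also use.

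Table 1: What each proof has to verify.

| Claim | Anonymous (2026) | This work |
|---|---|---|
| NP-hardness | four reductions from 3-CNF-SAT | one reduction and a recoding |
| Polynomial time | two dynamic programs, a projection, an exhaustive search | one exhaustive search |
| Fixed-parameter bounds | three analyses | one recurrence |

## 3 FORMAL TREATMENT OF THE INBETWEEN-DECISION PROBLEM

Write $[m]=\{1,\dots,m\}$, and let $v[\ell]$ be entry $\ell$ of a vector $v$.

[`Inbetween-Decision`] The input consists of an alphabet $\Sigma$, clusters $A_1,\dots,A_\nu\subseteq\Sigma^\delta$, budgets $k_1,\dots,k_\nu\in\mathbb N$ and a target $I\subseteq\Sigma^\delta$. Its set of *requirements* is
$$R=\{(\ell,p[\ell]) : p\in I,\ \ell\in[\delta]\},$$
and a vector $v$ *supplies* $(\ell,a)$ if $v[\ell]=a$. A *selection* consists of subsets $A_i'\subseteq A_i$ with $|A_i'|\le k_i$. It is a *solution* if each requirement is supplied by a selected vector. Decide whether a solution exists.

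In the original terminology, a solution is a selection whose union *VE-covers* $I$. Put $\sigma=|\Sigma|$, $\xi=\max_i|A_i|$ and $\tau=|I|$. For $P\subseteq\{\sigma,\delta,\nu,\xi,\tau\}$, the problem $P$-`Inbetween-Decision` is the restriction in which each parameter in $P$ is bounded by a constant. Our algorithms work for all constants. Our hardness result holds for the same constants as the original reductions,
$$\sigma\le2,\qquad \delta\le3,\qquad \nu\le1,\qquad \xi\le2,\qquad \tau\le1, \tag{1}$$
and hence for all larger ones.

**Proposition 2.** *For every $P$, the problem $P$-`Inbetween-Decision` is in NP.*

*Proof.* Given the subsets $A_i'$, check the budgets and compare each entry of the target with the selected vectors. □

### 3.1 NP-Hard Cases

**Proposition 3.** *If $P$ contains none of $\{\sigma,\delta\}$, $\{\nu,\xi\}$, $\{\delta,\tau\}$, then $P$-`Inbetween-Decision` is NP-hard, with the parameters in $P$ bounded as in (1).*

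*Proof.* We reduce from the satisfiability of CNF formulas, which is NP-hard (Cook, 1971; Karp, 1972). Let $\varphi$ have variables $X_1,\dots,X_m$ and clauses $C_j$ indexed by $j\in\mathbb Z_n$. We may assume $m\ge1$ and, by repeating a clause, $n\ge2$.

*Construction.* For $i\in[m]$, $j\in\mathbb Z_n$ and $b\in\{0,1\}$, define
$$v(i,j,b)=\big((i,j),\ (i,j+b),\ c\big),\qquad c=\begin{cases}j&\text{if setting }X_i=b\text{ satisfies }C_j,\\ \#&\text{otherwise.}\end{cases}$$
The target is
$$I=\big\{\big((i,j),\ (i,j),\ j\big) : i\in[m],\ j\in\mathbb Z_n\big\},$$
and the alphabet consists of the symbols used.

If $\nu\notin P$, make each of the $mn$ pairs $\{v(i,j,0),v(i,j,1)\}$ a cluster with budget 1, so that $\xi=2$. If $\nu\in P$, then $\xi\notin P$, and we put all the vectors into one cluster with budget $mn$. Either way, the bounds that $P$ places on $\nu$ and $\xi$ hold.

*Correctness.* We read the three coordinates in turn.

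1. The first coordinate requires a vector from each of the $mn$ pairs, and the budgets allow only $mn$ vectors. So in both cases, the selections covering this coordinate are exactly those that take one vector $v(i,j,b_{i,j})$ from each pair.
2. In the second coordinate, only $v(i,j,0)$ and $v(i,j-1,1)$ carry the symbol $(i,j)$. It is therefore supplied if and only if $b_{i,j}\le b_{i,j-1}$. Since $j$ runs around a cycle, all these inequalities hold if and only if each $b_{i,j}$ equals a value $b_i$ independent of $j$.
3. In the third coordinate, the symbol $j$ is then supplied if and only if the assignment $(b_1,\dots,b_m)$ satisfies $C_j$.

Hence a solution exists if and only if $\varphi$ is satisfiable. If $\delta\in P$, then $\sigma,\tau\notin P$, and we are done because $\delta=3$.

*Recoding.* If $\delta\notin P$, replace each cluster member $v$ by the indicator vector $\chi(v)\in\{0,1\}^R$ of the requirements it supplies, and let the target be the all-one vector alone. Distinct members stay distinct, because the first two entries of $v$ are required symbols and determine $v$. A selection supplies a requirement exactly when one of its indicator vectors has a 1 in that position. So the answer is unchanged, and now $\sigma=2$ and $\tau=1$.

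There are $2mn$ cluster members and $|R|=2mn+n$, so the reduction takes polynomial time. □

**Example 4.** *Let $n=3$, and let $X_1$ occur only positively in $C_0$ and negatively in $C_2$. With $x_j=(1,j)$, its vectors are:*

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $b=0$ | $(x_0,x_0,\#)$ | $(x_1,x_1,\#)$ | $(x_2,x_2,2)$ |
| $b=1$ | $(x_0,x_1,0)$ | $(x_1,x_2,\#)$ | $(x_2,x_0,\#)$ |

*The first coordinate forces one choice per column. The second forces these choices into one row. The third lists the clauses which that row satisfies.*

### 3.2 Polynomial-Time Cases

Let $M=\sum_i|A_i|$ be the number of cluster members, counting members of different clusters separately, and put $r=\min\{|R|,M\}$. Each coordinate contributes at most $\min\{\sigma,\tau\}$ requirements, and $M\le\nu\xi$. Therefore
$$r\le\min\{\sigma\delta,\ \nu\xi,\ \delta\tau\}. \tag{2}$$

**Proposition 5.** *Every yes-instance has a solution with at most $r$ members. Consequently, if $P$ contains $\{\sigma,\delta\}$, $\{\nu,\xi\}$ or $\{\delta,\tau\}$, then $P$-`Inbetween-Decision` is decidable in polynomial time.*

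*Proof.* From any solution, keep one supplier for each requirement and discard the rest. The result is a solution with at most $|R|$ members, and it cannot have more than $M$. It thus suffices to test the at most $(M+1)^r$ sets of at most $r$ members, as in Proposition 2. By (2), $r$ is bounded by a constant. □

The dichotomy needs nothing more. Anonymous (2026) also show that the three cases are fixed-parameter tractable, and that two are fixed-parameter linear, meaning that the running time is the input length times a function of the parameters. By (2), the following bound includes all these claims. It is proved in Appendix A.

**Proposition 6.** *`Inbetween-Decision` can be decided in time $O((r+1)^2\,2^rN)$ on inputs of length $N$. In particular, it is fixed-parameter linear in each of $(\sigma,\delta)$, $(\nu,\xi)$ and $(\delta,\tau)$.*

**Theorem 7 (Dichotomy; Anonymous, 2026).** *Let $P\subseteq\{\sigma,\delta,\nu,\xi,\tau\}$. If*
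$$\{\sigma,\delta\}\subseteq P,\qquad\{\nu,\xi\}\subseteq P,\qquad\text{or}\qquad\{\delta,\tau\}\subseteq P,$$
*then $P$-`Inbetween-Decision` is decidable in polynomial time. In every other case it is NP-complete. Thus, unless $\mathsf P=\mathsf{NP}$, the displayed condition is necessary and sufficient for polynomial time.*

*Proof.* Proposition 5 gives the first claim. Propositions 2 and 3 give the second. □

## 4 CONCLUSION

The three tractable pairs are three ways of bounding the size of a minimal solution. The four maximal hard regimes are four presentations of one instance, arising from two independent choices: its vectors are kept in pairs or pooled, and they are written as triples or as indicator vectors.

The proof also improves the running times. The original bounds for $(\sigma,\delta)$ and $(\delta,\tau)$ contain the factors $2^{\sigma^\delta}$ and $2^{(\tau+1)^\delta}$, while the exponential factor in Proposition 6 is at most $2^{\sigma\delta}$ and $2^{\delta\tau}$, respectively.

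## A ADDITIONAL MATERIAL FOR SECTION 3

### A.1 Proof of Proposition 6

*Proof.* As in the original analysis, an operation on a symbol costs unit time. If $r=0$, accept exactly when $R$ is empty. Now let $r\ge1$, and discard empty clusters.

Let $\chi(v)\in\{0,1\}^R$ again indicate the requirements supplied by $v$. Start with $F=\{\mathbf 0\}$. For each cluster $A_i$ in turn, perform $\min\{k_i,r\}$ rounds of
$$F\leftarrow F\cup\{x\vee\chi(v) : x\in F,\ v\in A_i\},$$
where $\vee$ is bitwise OR and the right side uses the value of $F$ before the round. Accept if $\mathbf 1\in F$ at the end.

(Correctness) Each round adds at most one member of the current cluster, and repeating a member has no effect. By induction on the rounds, the final $F$ consists of the ORs of all selections with at most $\min\{k_i,r\}$ members from each $A_i$. By Proposition 5, it contains $\mathbf 1$ exactly on yes-instances.

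(Runtime) To compute $R$, scan each coordinate of $I$ and keep a list of its distinct symbols. Reject if a list grows beyond $M$, since a member supplies only one symbol per coordinate. No list exceeds $r+1$ entries, so this takes $O(rN)$ time. Computing all the $\chi(v)$ takes $O(M|R|)$ time, and
$$M|R|=r\cdot\max\{M,|R|\}\le rN.$$
Every element of $F$ lies in $\{0,1\}^R$ and is the OR of a subset of the $M$ indicator vectors. Hence $|F|\le2^r$ throughout, and the rounds form at most $r2^rM$ ORs in total. With $F$ stored in a binary trie, each takes $O(|R|)$ time to form and insert. The total time is $O(r^22^rN)$. □
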